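\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\newcommand{\aref}[1]{\textup{\textbf{A}\ref{#1}}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Mtt}{\mathtt{M}}
\newcommand{\Rtt}{\mathtt{R}}
\newcommand{\Stt}{\mathtt{S}}
\newcommand{\Ett}{\mathtt{E}}
\newcommand{\Dtt}{\mathtt{D}}
\newcommand{\vareps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
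\newcommand{\normL}[1]{\Vert #1\Vert_{\mathrm{L}^2}}

\title{A short proof of the convergence of denoising diffusion models\\
under the manifold hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Denoising diffusion models turn Gaussian noise into approximate samples from a
  data distribution. \citet{debortoli2022} bounded their error in Wasserstein
  distance for every compactly supported target, including targets carried by a
  low-dimensional manifold. That proof and its later simplifications compare the
  sampler with a continuous-time backward diffusion. We give a short,
  self-contained proof that uses no stochastic calculus. A step of the sampler
  becomes exact if its estimate of the posterior mean of the data is replaced by
  a posterior sample and its noise is slightly reduced. Apart from the score
  error, these changes are conditionally centered, so Pythagoras' theorem gives a
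  one-step inequality which telescopes. We recover the full theorem, for the same
  sampler and under the same assumptions, with a smaller bound that also holds in
  the Wasserstein distance of order two.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A diffusion model corrupts data with Gaussian noise, learns the score of the
corrupted distributions, and uses it to remove the noise in small steps
\citep{ho2020,song2021}. Under the \emph{manifold hypothesis} the data lie on a
compact set of low dimension. The score is then singular at small noise, and the
output of the sampler is at total variation distance one from the target, so that
a transport distance is the natural measure of error.

The first quantitative guarantee in this setting is
\citet[Theorem 1]{debortoli2022}. Its proof reverses the noising diffusion in
time and applies the stochastic interpolation formula of \citet{delmoral2019}.
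This calls for estimates on a tangent process, on the time derivative and the
higher space derivatives of the score, and on the moments and increments of the
sampler. Later Wasserstein analyses of related samplers are lighter
\citep{beyler2025,arsenyan2025,koike2026,hiro2026}. They still construct a
continuous-time backward process and estimate the discretization error by
stochastic calculus.

In this paper we prove the theorem without that process. We compare one step of
the sampler with an explicit linear combination of a data point and two Gaussian
vectors. The only fact we need about the score is that it is given by a posterior
mean, whose derivative is a posterior covariance up to a scalar factor.
Section~\ref{sec:models} defines the sampler. Section~\ref{sec:main} states the
results and compares the argument with earlier ones. The complete proof is in
Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} discusses its limits.

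\section{Diffusion models and their discretization}
\label{sec:models}

Let $\pi$ be a probability measure on $\rset^d$, let $T>0$, and let
$t\mapsto\beta_t$ be a positive continuous function on $[0,T]$. For $t\in(0,T]$,
set
\[
  \textstyle
  m_t=\exp[-\int_0^t\beta_s\,\rmd s],\qquad
  \sigma_t=(1-m_t^2)^{1/2},\qquad
  \lambda_t=m_t^2/\sigma_t^2=\sigma_t^{-2}-1 .
\]
For independent $X\sim\pi$ and $G\sim\mathrm{N}(0,\Id)$, we write $\pi_t$ for the
law of $m_tX+\sigma_tG$ and $p_t$ for its density. These are the marginals of the
Ornstein--Uhlenbeck process
$\rmd\mathbf{X}_t=-\beta_t\mathbf{X}_t\,\rmd t+\sqrt{2\beta_t}\,\rmd\mathbf{B}_t$
started from $\pi$, which plays no further role. By Bayes' rule, the conditional
law of $X$ given $m_tX+\sigma_tG=y$, and its mean, are
\begin{equation}
  \label{eq:posterior}
  \textstyle
  q_t(\rmd x|y)=N_t(y)^{-1}
  \exp[m_t\langle x,y\rangle/\sigma_t^2-\lambda_t\norm{x}^2/2]\,\pi(\rmd x),
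  \qquad \mu_t(y)=\int x\,q_t(\rmd x|y),
\end{equation}
where $N_t(y)$ is the normalizing constant.

Let $\gamma_0,\dots,\gamma_K>0$ be stepsizes with sum $T$, and let
$u_k=T-\sum_{j<k}\gamma_j$ be the time remaining after $k$ steps. Thus $u_0=T$
and $u_K=\gamma_K$. Given an estimator $\bm{s}(t,\cdot)$ of the score
$\nabla\log p_t$, the sampler draws independent standard Gaussian vectors
$Y_0,Z_0,\dots,Z_{K-1}$ and sets, for $k\in\{0,\dots,K-1\}$,
\begin{equation}
  \label{eq:sampler}
  \textstyle
  Y_{k+1}=Y_k+g_k\{Y_k+2\bm{s}(u_k,Y_k)\}+(2g_k+g_k^2)^{1/2}Z_k,\qquad
  g_k=\exp[\int_{u_{k+1}}^{u_k}\beta_s\,\rmd s]-1 .
\end{equation}
Its output is $Y_K$. This is exactly the exponential integrator of
\citet{debortoli2022}, where $u_k$, $g_k$ and $2g_k+g_k^2$ are written $T-t_k$,
$\gamma_{1,k}$ and $2\gamma_{2,k}$.

For a random vector $\xi$ we write $\normL{\xi}=\PE[\norm{\xi}^2]^{1/2}$. The
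Wasserstein distance $\W_p(\nu,\nu')$ is the infimum of
$\PE[\norm{\xi-\xi'}^p]^{1/p}$ over all couplings $(\xi,\xi')$ of $\nu$ and
$\nu'$.

\section{Main results}
\label{sec:main}

We work under the four assumptions of \citet{debortoli2022}. The first one is the
only condition on the data.

\begin{assumption}
  \label{ass:support}
  The support of $\pi$ is contained in a compact set $\M$ which contains $0$.
\end{assumption}

We set
\[
  \Rtt=\diam(\M),\qquad \Stt=(d+\Rtt^2)^{1/2}\geq 1 ,
\]
so that $\norm{x}\leq\Rtt$ on $\M$. The next two assumptions concern the noise
schedule and the score estimator.

\begin{assumption}
  \label{ass:beta}
  The schedule $t\mapsto\beta_t$ is continuous and non-decreasing, with values in
  $[1/\bar\beta,\bar\beta]$ for some $\bar\beta\geq1$.
\end{assumption}

\begin{assumption}
  \label{ass:score}
  The estimator $\bm{s}$ is continuous and, for some $\Mtt\geq0$, all
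  $t\in(0,T]$ and all $y\in\rset^d$,
  \[
    \norm{\bm{s}(t,y)-\nabla\log p_t(y)}\leq\Mtt(1+\norm{y})/\sigma_t^2 .
  \]
\end{assumption}

The error may therefore be unbounded in time and in space, and $\bm{s}$ need not
be Lipschitz. The last assumption makes the steps small compared with the current
noise level.

\begin{assumption}
  \label{ass:step}
  For some $\delta\leq1/2$, we have $\gamma_k\beta_v/\sigma_v^2\leq\delta$ for
  all $k\in\{0,\dots,K-1\}$ and $v\in[u_{k+1},u_k]$.
\end{assumption}

\subsection{Convergence bounds}

We prove the following estimate.

\begin{theorem}
  \label{thm:main}
  Let \aref{ass:support}--\aref{ass:step} hold with $\Mtt\leq1/8$ and
  $\delta\leq1/4$, and write $\vareps=\gamma_K$. Then
  \[
    \W_2(\law(Y_K),\pi)\leq\Stt\Bigl\{
    \exp[\bar\beta\Rtt^2/(8\vareps)]
    \bigl(16\Mtt+4\delta^{1/2}+\exp[-T/\bar\beta]\bigr)
    +(2\bar\beta\vareps)^{1/2}\Bigr\}.
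  \]
\end{theorem}

The proof, given in Section~\ref{sec:proof}, is organized around the quantities
\begin{equation}
  \label{eq:notation}
  w_k=\W_2(\law(Y_k),\pi_{u_k}),\qquad
  \ell_k=(\Rtt^2/4)(\lambda_{u_{k+1}}-\lambda_{u_k})\geq0,\qquad
  \Ett=(16\Mtt+4\delta^{1/2})\Stt .
\end{equation}
We show that $w_{k+1}\leq(1+\ell_k)\max(w_k,\Ett)$. The sum of the $\ell_k$
telescopes, and it only remains to bound $w_0$ and $\W_2(\pi_\vareps,\pi)$.

Theorem~\ref{thm:main} contains the original result, and shows that its
unspecified numerical constant can be taken equal to one.

\begin{corollary}[{\citealp[Theorem 1]{debortoli2022}}]
  \label{cor:original}
  Let \aref{ass:support}--\aref{ass:step} hold with $\gamma_K=\vareps$ and
  $\vareps,\Mtt,\delta\leq1/32$. Then
  \[
    \W_1(\law(Y_K),\pi)\leq\Dtt_0\bigl(
    \exp[\kappa/\vareps](\Mtt+\delta^{1/2})/\vareps^2
    +\exp[\kappa/\vareps]\exp[-T/\bar\beta]+\vareps^{1/2}\bigr),
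  \]
  where $\kappa=\Rtt^2(1+\bar\beta)/2$ and
  $\Dtt_0=(1+\bar\beta)^7(1+d+\Rtt^4)(1+\log(1+\Rtt))$.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:main} together with $\W_1\leq\W_2$,
  $\bar\beta\Rtt^2/8\leq\kappa$, $1\leq\vareps^{-2}$,
  $\Stt\leq\Stt^2\leq1+d+\Rtt^4$ and
  $\max(16,(2\bar\beta)^{1/2})\leq(1+\bar\beta)^7$.
\end{proof}

The original statement also requires $T\geq2\bar\beta(1+\log(1+\Rtt))$, which is
not needed here. In addition, Theorem~\ref{thm:main} has no factor
$\vareps^{-2}$, and its prefactor grows like $d^{1/2}$ instead of $d$. Our proof
does not use the monotonicity of $\beta$, and it uses \aref{ass:score} only
through the bound
\[
  \sigma_{u_k}^2\normL{\bm{s}(u_k,Y_k)-\nabla\log p_{u_k}(Y_k)}
  \leq\Mtt(1+\normL{Y_k}).
\]
Theorem~\ref{thm:main} therefore holds unchanged under the mean-square assumption
which is treated by a separate argument in \citet[Appendix I]{debortoli2022}.

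\subsection{Related works}
\label{sec:related}

The closest proofs are those of \citet{beyler2025} and \citet{hiro2026}, who
consider bounded targets, other discretizations and a Lipschitz estimator. Both
couple the sampler with the backward diffusion through a common Brownian motion,
and both bound the Lipschitz constant of a step by a posterior covariance.
\citet{beyler2025} write the local error as a stochastic integral of the Hessian
of $\log p_t$. \citet{hiro2026} uses the martingale property of the posterior
mean to split the error orthogonally, then applies It\^o's isometry and a
quadratic Gronwall inequality. Related decompositions appear, for other classes
of targets, in \citet{arsenyan2025} and, through the F\"ollmer process, in
\citet{koike2026}. These four works reach first order in the stepsize, which is
better than the order $1/2$ of the theorem considered here.

We share three ingredients with this line of work. The covariance bound of
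Lemma~\ref{lem:score} is standard and appears, up to a constant, in
\citet{debortoli2022}. The orthogonal splitting was used earlier for Langevin
algorithms with noisy gradients \citep{dalalyan2019}. The telescoping of
$\lambda_t$ is found in \citet{hiro2026} and, in integral form, in
\citet{debortoli2022}. The difference lies in the object to which the sampler is
compared. Our local error is a centered posterior sample plus a Gaussian vector,
so it is centered by construction and its variance is bounded in one line. No
time-reversal theorem, martingale property or stochastic integral is required. We
also absorb the linear growth of the score error into the contraction of the
step, which removes the moment estimates on the sampler. For deterministic
samplers, \citet{vardanyan2026} likewise let such growth enter the propagation
factor.

The comparison step has its own history. \citet{ho2020} use the fact that the
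backward transition is Gaussian given the clean data point. \citet{songddim2021}
describe a family of such transitions with the correct marginals, and
Lemma~\ref{lem:exact} selects the member whose mean has the coefficients of
\eqref{eq:sampler}. \citet{xiao2022} build a sampler by feeding a random
prediction of the clean point into such a transition. \citet{reeves2025} compare
a sampler with an exact process of this kind directly in discrete time, and
obtain Kullback--Leibler bounds from information-theoretic identities. Our
contribution is to use the exact step, with the clean point redrawn at each
iteration, as a Wasserstein coupling, and to close the resulting recursion under
\aref{ass:score} uniformly in $T$.

Finally, \citet{chen2023} and \citet{lee2023} prove guarantees for bounded
targets which are polynomial in all parameters. They pass through total variation,
and their pure Wasserstein bounds concern a projected or truncated output. They
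do not directly give Corollary~\ref{cor:original}, which concerns $Y_K$ itself
and does not deteriorate as $T$ grows.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

The assumptions of Theorem~\ref{thm:main} are in force throughout this section.
We express the score through $\mu_t$ in Section~\ref{sec:score}, prove the
one-step inequality in Section~\ref{sec:step}, and iterate it in
Section~\ref{sec:end}. For independent $X\sim\pi$ and $G\sim\mathrm{N}(0,\Id)$,
and real $\alpha,\alpha'$, we will use the bound
\begin{equation}
  \label{eq:moment}
  \normL{\alpha X+\alpha'G}
  =(\alpha^2\normL{X}^2+\alpha'^2d)^{1/2}
  \leq\max(|\alpha|,|\alpha'|)\,\Stt .
\end{equation}

\subsection{Control of the posterior mean}
\label{sec:score}

The identity in the next lemma is Tweedie's formula \citep{efron2011}.

\begin{lemma}
  \label{lem:score}
  For $t\in(0,T]$ and $y\in\rset^d$, we have
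  $\sigma_t^2\nabla\log p_t(y)=m_t\mu_t(y)-y$. Moreover, $\mu_t$ is Lipschitz
  with constant $m_t\Rtt^2/(4\sigma_t^2)$.
\end{lemma}

\begin{proof}
  The density $p_t(y)$ is a constant multiple of
  $\exp[-\norm{y}^2/(2\sigma_t^2)]N_t(y)$. Since $\M$ is compact, we may
  differentiate under the integral sign in \eqref{eq:posterior}, which gives
  \[
    \nabla\log N_t(y)=(m_t/\sigma_t^2)\,\mu_t(y),\qquad
    \nabla\mu_t(y)=(m_t/\sigma_t^2)\operatorname{Cov}(q_t(\cdot|y)).
  \]
  The first identity proves the formula for the score. For a unit vector $v$, the
  values of $x\mapsto\langle v,x\rangle$ on $\M$ lie in an interval of length
  $\Rtt$, hence within $\Rtt/2$ of its midpoint. The covariance matrix therefore
  has operator norm at most $\Rtt^2/4$.
\end{proof}

\subsection{Control of one step}
\label{sec:step}

Fix $k\in\{0,\dots,K-1\}$. We write $m,\sigma,\mu,q$ for the objects at time
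$u_k$, and $m_+,\sigma_+$ for those at time $u_{k+1}$. With $g=g_k$, we have
$m_+=(1+g)m$. Set
\[
  \theta=g/\sigma^2,\qquad a=1+g-2\theta,\qquad c=(2g+g^2)^{1/2}.
\]
Since $t\mapsto\sigma_t$ is increasing, \aref{ass:step} gives
$\int_{u_{k+1}}^{u_k}\beta_s\,\rmd s\leq\delta\sigma^2$. As
$\mathrm{e}^h-1\leq2h$ on $[0,1]$, it follows that
\begin{equation}
  \label{eq:coefficients}
  0\leq g\leq\theta\leq2\delta\leq1/2,\qquad 0\leq a\leq1-\theta .
\end{equation}
Let $\Delta(y)=\sigma^2\{\bm{s}(u_k,y)-\nabla\log p_{u_k}(y)\}$. By
Lemma~\ref{lem:score}, the update \eqref{eq:sampler} reads
\begin{equation}
  \label{eq:step}
  Y_{k+1}=aY_k+2\theta m\,\mu(Y_k)+2\theta\Delta(Y_k)+cZ_k .
\end{equation}
This step becomes exact if we drop $\Delta$, put the clean data point in place of
its posterior mean, and lower $c$ slightly.

\begin{lemma}
  \label{lem:exact}
  Let $X\sim\pi$ and $G,Z\sim\mathrm{N}(0,\Id)$ be independent, and let
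  $U=mX+\sigma G$. There is a number $\rho$ with $|c-\rho|\leq2\theta$ such that
  $aU+2\theta mX+\rho Z$ has law $\pi_{u_{k+1}}$.
\end{lemma}

\begin{proof}
  We have $aU+2\theta mX+\rho Z=m_+X+a\sigma G+\rho Z$, so it suffices to choose
  $\rho\geq0$ with
  \[
    \rho^2=\sigma_+^2-a^2\sigma^2
    =1-(1+g)^2m^2-(1+g-2\theta)^2\sigma^2=2g(1-2\theta)+3g^2 .
  \]
  The last equality uses $m^2+\sigma^2=1$ and $\theta\sigma^2=g$. By
  \eqref{eq:coefficients}, this quantity is non-negative and
  $c^2-\rho^2=4g\theta-2g^2\in[0,4\theta^2]$. Hence
  $(c-\rho)^2\leq c^2-\rho^2\leq4\theta^2$.
\end{proof}

We now couple the two steps. Recall the notation \eqref{eq:notation}.

\begin{proposition}
  \label{prop:step}
  We have $w_{k+1}\leq(1+\ell_k)\max(w_k,\Ett)$.
\end{proposition}

\begin{proof}
  Let $(Y,U)$ be any coupling of $\law(Y_k)$ and $\pi_{u_k}$ for which
  $r=\max(\normL{Y-U},\Ett)$ is finite. Given $(Y,U)$, draw $X$ from
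  $q(\cdot|U)$, and let $Z\sim\mathrm{N}(0,\Id)$ be independent of $(Y,U,X)$. By
  the definition of $q$, the pair $(X,U)$ has the same law as in
  Lemma~\ref{lem:exact}, and $\PE[X|Y,U]=\mu(U)$. By \eqref{eq:step} and
  Lemma~\ref{lem:exact}, the vectors
  \[
    Y'=aY+2\theta m\,\mu(Y)+2\theta\Delta(Y)+cZ,\qquad
    U'=aU+2\theta mX+\rho Z
  \]
  form a coupling of $\law(Y_{k+1})$ and $\pi_{u_{k+1}}$. Their difference is
  $Y'-U'=A+B$, where
  \[
    A=a(Y-U)+2\theta m\{\mu(Y)-\mu(U)\}+2\theta\Delta(Y),\qquad
    B=2\theta m\{\mu(U)-X\}+(c-\rho)Z .
  \]

  We first bound $A$. By Lemma~\ref{lem:score}, the map $2\theta m\mu$ is
  $\ell_k$-Lipschitz, because
  \[
    \frac{2\theta m^2}{\sigma^2}=\frac{2gm^2}{\sigma^4}
    \leq\frac{m_+^2-m^2}{\sigma_+^2\sigma^2}
    =\lambda_{u_{k+1}}-\lambda_{u_k}.
  \]
  By \eqref{eq:moment} we have $\normL{Y}\leq\normL{U}+r\leq\Stt+r$. Using
  \aref{ass:score}, and then $16\Mtt\Stt\leq r$ and $\Mtt\leq1/8$, we get
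  $\normL{\Delta(Y)}\leq\Mtt(2\Stt+r)\leq r/4$. Since $0\leq a\leq1-\theta$, these
  bounds give
  \[
    \normL{A}\leq(1+\ell_k-\theta/2)\,r .
  \]

  The two terms of $B$ are independent and centered, and
  $\normL{X-\mu(U)}\leq\normL{X}\leq\Rtt$. Using $|c-\rho|\leq2\theta$, and then
  $\theta\leq2\delta$ and $16\delta\Stt^2\leq r^2$, we get
  \[
    \normL{B}^2\leq4\theta^2(\Rtt^2+d)\leq8\theta\delta\Stt^2\leq(\theta/2)\,r^2 .
  \]

  Finally, $A$ is a function of $(Y,U)$ and $\PE[B|Y,U]=0$, so that
  $\PE[\langle A,B\rangle]=0$. Therefore
  \[
    w_{k+1}^2\leq\normL{A}^2+\normL{B}^2
    \leq\{(1+\ell_k)^2-\theta(1/2+\ell_k-\theta/4)\}\,r^2
    \leq(1+\ell_k)^2r^2 .
  \]
  Taking the infimum over the couplings $(Y,U)$ gives the claim.
\end{proof}

\subsection{Control of the endpoints and conclusion}
\label{sec:end}

By Proposition~\ref{prop:step}, the quantity $\max(w_k,\Ett)$ grows by a factor
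of at most $\exp[\ell_k]$ at step $k$. The sum of the $\ell_k$ is at most
$\Rtt^2\lambda_\vareps/4$, and \aref{ass:beta} gives
$\lambda_\vareps=(\exp[2\int_0^\vareps\beta_s\,\rmd s]-1)^{-1}
\leq\bar\beta/(2\vareps)$. Hence
\[
  w_K\leq\exp[\bar\beta\Rtt^2/(8\vareps)]\,(\Ett+w_0).
\]
Since $m_t+\sigma_t\geq m_t^2+\sigma_t^2=1$, we obtain from \eqref{eq:moment} and
\aref{ass:beta} that
\begin{align*}
  w_0&\leq\normL{m_TX+(\sigma_T-1)G}\leq m_T\Stt\leq\exp[-T/\bar\beta]\,\Stt,\\
  \W_2(\pi_\vareps,\pi)&\leq\normL{(m_\vareps-1)X+\sigma_\vareps G}
  \leq\sigma_\vareps\Stt\leq(2\bar\beta\vareps)^{1/2}\,\Stt ,
\end{align*}
with $X\sim\pi$ and $G\sim\mathrm{N}(0,\Id)$ independent. Theorem~\ref{thm:main}
follows from these three bounds and the triangle inequality
$\W_2(\law(Y_K),\pi)\leq w_K+\W_2(\pi_\vareps,\pi)$. \qed

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem of \citet{debortoli2022} follows from a covariance bound,
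an identity between Gaussian variances and a one-step coupling. The reason is
that the gap between the posterior mean and a posterior sample, although as large
as the drift itself, is conditionally centered. It adds a term of order
$\theta^2$ to the squared distance, while the linear part of the step contracts
at rate $\theta$.

The argument has two limits. It gives the order $\delta^{1/2}$ of the original
theorem, and not the first order reached by the finer analyses of
Section~\ref{sec:related}. It also keeps the exponential dependence on
$1/\vareps$. That factor comes only from the worst-case covariance bound in
Lemma~\ref{lem:score}, which is where further information on the geometry of $\M$
would enter.

\begin{thebibliography}{99}

\bibitem[Arsenyan et~al.(2025)]{arsenyan2025}
Arsenyan, V., Vardanyan, E., and Dalalyan, A.~S. (2025).
\newblock Assessing the quality of denoising diffusion models in {W}asserstein
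  distance: noisy score and optimal bounds.
\newblock In {\em Advances in Neural Information Processing Systems}.
  arXiv:2506.09681.

\bibitem[Beyler and Bach(2025)]{beyler2025}
Beyler, E. and Bach, F. (2025).
\newblock Convergence of deterministic and stochastic diffusion-model samplers:
  a simple analysis in {W}asserstein distance.
\newblock {\em arXiv:2508.03210}.

\bibitem[Chen et~al.(2023)]{chen2023}
Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A.~R. (2023).
\newblock Sampling is as easy as learning the score: theory for diffusion models
  with minimal data assumptions.
\newblock In {\em International Conference on Learning Representations}.
  arXiv:2209.11215.

\bibitem[Dalalyan and Karagulyan(2019)]{dalalyan2019}
Dalalyan, A.~S. and Karagulyan, A. (2019).
\newblock User-friendly guarantees for the {L}angevin {M}onte {C}arlo with
  inaccurate gradient.
\newblock {\em Stochastic Processes and their Applications}, 129(12):5278--5311.

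\bibitem[De~Bortoli(2022)]{debortoli2022}
De~Bortoli, V. (2022).
\newblock Convergence of denoising diffusion models under the manifold
  hypothesis.
\newblock {\em Transactions on Machine Learning Research}. arXiv:2208.05314.

\bibitem[Del~Moral and Singh(2019)]{delmoral2019}
Del~Moral, P. and Singh, S.~S. (2019).
\newblock Backward {I}t\^o--{V}entzell and stochastic interpolation formulae.
\newblock {\em arXiv:1906.09145}.

\bibitem[Efron(2011)]{efron2011}
Efron, B. (2011).
\newblock Tweedie's formula and selection bias.
\newblock {\em Journal of the American Statistical Association},
  106(496):1602--1614.

\bibitem[Hiro(2026)]{hiro2026}
Hiro, K. (2026).
\newblock Intrinsic-dimension-dependent {W}asserstein bounds for denoising
  diffusion probabilistic models.
\newblock {\em arXiv:2612.08948}.

\bibitem[Ho et~al.(2020)]{ho2020}
Ho, J., Jain, A., and Abbeel, P. (2020).
\newblock Denoising diffusion probabilistic models.
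\newblock In {\em Advances in Neural Information Processing Systems}.

\bibitem[Koike(2026)]{koike2026}
Koike, Y. (2026).
\newblock Wasserstein bounds for denoising diffusion probabilistic models via
  the {F}\"ollmer process.
\newblock {\em arXiv:2605.18069}.

\bibitem[Lee et~al.(2023)]{lee2023}
Lee, H., Lu, J., and Tan, Y. (2023).
\newblock Convergence of score-based generative modeling for general data
  distributions.
\newblock In {\em Algorithmic Learning Theory}. arXiv:2209.12381.

\bibitem[Reeves and Pfister(2025)]{reeves2025}
Reeves, G. and Pfister, H.~D. (2025).
\newblock Information-theoretic proofs for diffusion sampling.
\newblock {\em arXiv:2502.02305}.

\bibitem[Song et~al.(2021a)]{songddim2021}
Song, J., Meng, C., and Ermon, S. (2021a).
\newblock Denoising diffusion implicit models.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Song et~al.(2021b)]{song2021}
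Song, Y., Sohl-Dickstein, J., Kingma, D.~P., Kumar, A., Ermon, S., and Poole, B.
  (2021b).
\newblock Score-based generative modeling through stochastic differential
  equations.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Vardanyan and Dalalyan(2026)]{vardanyan2026}
Vardanyan, E. and Dalalyan, A. (2026).
\newblock Wasserstein guarantees for {DDIM} with randomized score estimators.
\newblock {\em arXiv:2612.49447}.

\bibitem[Xiao et~al.(2022)]{xiao2022}
Xiao, Z., Kreis, K., and Vahdat, A. (2022).
\newblock Tackling the generative learning trilemma with denoising diffusion
  {GAN}s.
\newblock In {\em International Conference on Learning Representations}.
  arXiv:2112.07804.

\end{thebibliography}

\end{document}
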